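# Tight Sample Bounds for Learning a Near-Exact Core in Euclidean Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of $k$ centers is a $\beta$-core of a distribution if no location is strictly preferred to all of them by mass more than $\beta/k$. Suppose that a distribution on $\mathbb R^D$ has an exact core ($\beta=1$), but we see only samples from it. We prove that $\Theta(Dk^2\log k/\eta^2)$ samples are necessary and sufficient to find a $(1+\eta)$-core, for every $D\ge2$, all large $k$, and $k^{-1/3}\le\eta\le1/4$. The lower bound applies to every algorithm. Mandal, Shah and Yu proved an upper bound larger by a factor $\log k$, and a quadratic lower bound only for an adversarially selected empirical core.

We also locate the factor at which the quadratic cost disappears for finitely supported distributions that have an exact core and polynomial spread. Every fixed $\beta<2$ requires $\Omega(k^2)$ samples in a sufficiently high fixed dimension. Every fixed $\beta>2$ is attainable from $k\operatorname{polylog}k$ samples in every fixed dimension.

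## 1 Introduction

A health authority has funds for $k$ clinics and surveys the population to decide where to build them. It wants a proportionally fair plan: no group holding more than a $1/k$ share of the population should be able to name a site that all its members prefer. One might hope that a survey of nearly linear size is enough, since $O(k\log k)$ responses estimate the sizes of $k$ equal districts to within a few percent. But a dissatisfied group need not be a district. It can draw a $1/k^2$ share from each of $k$ districts, and a small survey cannot measure these shares.

Mandal, Shah and Yu (2026), henceforth MSY, study this fairness notion for distributions. Their Theorem 3 shows that $O(Dk^2\log^2k/\eta^2)$ samples in $\mathbb R^D$ transfer it between sample and population, with a loss of $1+O(\eta)$ in group size. Their Theorem 4 shows that order $k^2$ samples are needed if *every* clustering that is fair for the sample must be fair for the population. As they point out, this leaves room for an algorithm that chooses its clustering well. Indeed, their hard distribution has at most $k$ support points.

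*Can a well-designed algorithm find a fair clustering from fewer samples? If not, how far must fairness be relaxed before it can?*

### 1.1 Our Results

Distances are Euclidean and centers may lie anywhere. Exact cores need not exist, so a learner is required to succeed only on distributions that have one.

In Section 3, we determine the sample complexity of finding a $(1+\eta)$-core. It is $\Theta(Dk^2\log k/\eta^2)$ for $D\ge2$, large $k$, and $k^{-1/3}\le\eta\le1/4$ (Theorem 1). Thus exactly one logarithm can be removed from the bound of MSY, whatever the algorithm. The same order holds for every fixed factor $1+\eta<2D/(D+1)$, with constants depending on that factor.

In Section 4, we consider finitely supported distributions of bounded *spread*, the ratio of the largest to the smallest distance between distinct support points. Data with $O(\log k)$-bit integer coordinates in fixed dimension have polynomial spread. Theorem 3 gives a threshold at factor two:

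- For each $\beta<2$ and each sufficiently large fixed dimension, every learner needs $\Omega(k^2)$ samples, even at spread $k^7$.
- For each $\beta>2$ and each fixed dimension, $O(k\log^5k)$ samples suffice at polynomial spread.

The second bound uses a learner that trades spare centers for samples (Theorem 2). It also finds an *exact* core of any fixed density in dimension at most five from $O(k\log^5k)$ samples, once $k$ is large (Corollary 1). All our bounds concern samples, and we make no claims about running time.

### 1.2 Related Work

**Sampling for proportional fairness.** Chen et al. (2019) introduced proportionally fair clustering and proved a sampling guarantee for finite candidate sets. Micha and Shah (2020) treated unrestricted Euclidean centers. The bounds of MSY are the closest to ours. From their Theorem 4 we borrow the idea of many rare points that share one alternative center. Our constructions must also stop an algorithm from opening a center at that alternative, or from satisfying all the rare points. One ingredient is the simplex version of the triangle obstruction that MSY use, following Chen et al.

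**Committee selection.** Haghtalab et al. (2026) use a uniform sampling bound for approximately stable committees, and Kehne (2026) studies sample complexity for approval ballots. We use the $4.911$ approximation of Song et al. (2026), presented by Charikar et al. (2026) and extended to distributions by MSY. Serving a shrinking set of leftover voters with shrinking budgets goes back to Jiang et al. (2020).

**Geometric range spaces.** For $D\ge4$, intersections of $k$ halfspaces have VC dimension $\Theta(Dk\log k)$ (Csikós et al., 2018). The VC estimate of MSY is therefore tight. We save a logarithm by the standard alternative of counting traces directly.

## 2 Preliminaries

For finite $C,Y\subseteq\mathbb R^D$, let $R(C,Y)=\{x:d(x,Y)<d(x,C)\}$, where $d(x,\varnothing)=\infty$. A challenger $y$ *captures* the points of $R(C,y)$. For a finite Borel measure $\nu$ of total mass $\|\nu\|$, put
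$$\operatorname{dev}(\nu,C)=\sup_y\nu(R(C,y)).$$
Adding centers or removing mass cannot increase this quantity. **We scale each population, and its empirical measure, to have mass $k$.** A $\beta$-*core* of $\nu$ is then a set $C$ of at most $k$ centers with $\operatorname{dev}(\nu,C)\le\beta$. This is the $(1,\beta)$-core of MSY.

**Definition 1 (Sample complexity).** Let $N_D(k,\beta)$ be the least $n$ for which some randomized learner has the following property. Given $n$ independent samples from any population on $\mathbb R^D$ that has an exact core, it outputs a $\beta$-core with probability at least $2/3$. Define $N_D(k,\beta,\Delta)$ in the same way for finitely supported populations of spread at most $\Delta$.

We use four known results.

**(F1) Existence** (MSY, Theorem 2). Every population on $\mathbb R^D$ has a $4.911$-core for every budget. Consequently, for every finite $\nu$ and $\gamma>0$, some set $A$ with $|A|\le6\|\nu\|/\gamma$ has $\operatorname{dev}(\nu,A)\le\gamma$. To see this, take $A=\varnothing$ if $\|\nu\|\le\gamma$, and use budget $\lceil5\|\nu\|/\gamma\rceil$ otherwise.

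**(F2) Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets has at most $S$ traces on any $2n$ points, and put $E=\log(8S/\zeta)/n$. With probability at least $1-\zeta$ over $n$ samples, the true and empirical probabilities $P,P'$ of every member satisfy $|P-P'|\le2\sqrt{E\max\{P,P'\}}$.

**(F3) Sign patterns** (Warren's bound; see Goldberg and Jerrum, 1995). Any $M\ge v$ polynomials of degree at most two in $v$ real variables realize at most $(16eM/v)^v$ vectors in $\{-,0,+\}^M$.

**(F4) Fano's inequality** (see Yu, 1997). Suppose an index is uniform on $q\ge2$ values, and the corresponding laws of the data have pairwise Kullback–Leibler divergence at most $I$. Then any estimator of the index is correct with probability at most $(I+\log2)/\log q$.

## 3 Learning a Near-Exact Core

**Theorem 1.** *Fix $\eta_0\in(0,1)$. For every $D>(1+\eta_0)/(1-\eta_0)$, every sufficiently large $k$, and every $\eta\in[k^{-1/3},\eta_0]$,*
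$$N_D(k,1+\eta)=\Theta\!\left(\frac{Dk^2\log k}{\eta^2}\right).$$
*The implied constants and the threshold for $k$ depend only on $\eta_0$. In particular, $\eta_0=1/4$ covers every $D\ge2$.*

**The upper bound.** In the next estimate, centers fixed before sampling do not contribute to the additive error. Its proof is in Appendix A.

**Lemma 1.** *There is an absolute constant $K_0$ with the following property. Let $k\ge2$ and $\gamma,\lambda\in[k^{-2},1]$, and fix a set $C$ of at most $k$ centers. Let $\hat\nu$ be the empirical measure of $n\ge K_0Dk\log k/(\gamma\lambda)$ samples from a population $\nu$. With probability at least $1-k^{-2}$, every region $R=R(C\cup A,Y)$ with $|A|\le k$ and $|Y|\le2k$ satisfies*
$$\nu(R)\le(1+\gamma)\hat\nu(R)+\lambda(|A|+|Y|),$$
*and also the same inequality with $\nu$ and $\hat\nu$ exchanged.*

*Proof of the upper bound in Theorem 1.* Apply Lemma 1 with $C=\varnothing$, $\gamma=\eta/6$ and $\lambda=\gamma/(k+1)$. Every set $A$ of at most $k$ centers then satisfies
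$$\operatorname{dev}(\nu,A)+1\le(1+\gamma)(\operatorname{dev}(\hat\nu,A)+1),$$
and the same with the measures exchanged. Output a minimizer $A$ of $\operatorname{dev}(\hat\nu,\cdot)$. Comparison with an exact core of $\nu$ gives $\operatorname{dev}(\nu,A)+1\le2(1+\gamma)^2\le2+\eta$. $\square$

**The lower bound.** The construction has three parts.

First, most of the mass lies on distant simplices, each of which weighs less than two but needs two centers. These use up the budget, so the learner cannot afford an extra center anywhere.

Second, we build a gadget with two centers and $\Theta(D)$ lists of light points. However the two centers are placed within the fairness constraint, some point in each list prefers the origin to both. The learner can choose this point among $\Theta(\sqrt k)$ options. One hidden option is slightly lighter than the rest.

Third, we arrange $\Theta(k)$ gadgets along a logarithmic spiral. The neglected points of all gadgets can then deviate together to the origin, whereas satisfied points in different gadgets cannot deviate together.

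A successful learner must therefore identify a constant fraction of $\Theta(Dk)$ hidden points. Each point has probability $\Theta(1/(Dk^2))$, and finding the lightest one in a list takes $\Omega(\log k/\eta^2)$ observations per point. The full proof is in Appendix B.

## 4 Learning From Nearly Linear Samples

### 4.1 Trading Spare Centers for Samples

The lower bound relies on an exhausted budget. When some centers can be held in reserve, they can correct the errors caused by sampling.

**Theorem 2.** *Fix $1/2\le\beta_0<\beta$. For all sufficiently large $k$ and integers $1\le s<k$, there is a learner using*
$$O\big(Dk\log k\,(k/s+\log^4k)\big)$$
*samples with the following guarantee. If some set $C^*$ of at most $k-s$ centers has $\operatorname{dev}(\nu,C^*)\le\beta_0$, the learner outputs a $\beta$-core with probability at least $1-1/k$. The constants depend only on $\beta_0$ and $\beta$.*

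A small sample can badly misjudge a single challenger, but it cannot misjudge many challengers with disjoint supporters. The errors are therefore confined to a small mass, which a few new centers can serve. The new centers introduce errors of their own, so we repeat on fresh samples. Appendix C gives the proof.

**Corollary 1.** *For large $k$, $O(Dk\log^5k)$ samples suffice to find each of the following with probability at least $1-1/k$:*

- *a $\beta$-core of an arbitrary population on $\mathbb R^D$, for any fixed $\beta>4.911$;*
- *an exact core of a fixed absolutely continuous distribution with $D\le5$, where the threshold for $k$ may depend on the distribution.*

*Proof.* For the first item, use (F1) with $s=\lfloor\varepsilon k\rfloor$, where $\beta_0=4.911/(1-\varepsilon)<\beta$. For the second, Lemma 2 of MSY shows that, for large $j$, some $j$ centers keep every deviating probability below $0.99/j$. Take $s=\lfloor k/200\rfloor$, $\beta_0=0.995$ and $\beta=1$. $\square$

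### 4.2 A Threshold at Factor Two

**Theorem 3.** *Fix $\beta>1$ and let $k\to\infty$.*

- *If $\beta<2$, there is $D_0$ such that $N_D(k,\beta,k^7)=\Omega(k^2)$ for every $D\ge D_0$.*
- *If $\beta>2$, then $N_D(k,\beta,\Delta)=O\big(k\log k\,(\log\Delta+\log^4k)\big)$ for every $D$ and $\Delta\ge2$. The constants depend only on $D$ and $\beta$.*

Deleting a center that serves mass at most one from an exact core raises the largest deviation to at most two. The next lemma shows that many such deletions can be combined.

**Lemma 2.** *For every $D$ and $\varepsilon\in(0,1)$, there is $\theta>0$ with the following property. If $k,\Delta\ge2$ and a population $\nu$ of spread at most $\Delta$ has an exact core, then some set $C'$ of at most $k-\theta k/\log\Delta$ centers has $\operatorname{dev}(\nu,C')\le2+3\varepsilon$.*

The second item of Theorem 3 follows from Theorem 2 with $\beta_0=2+3\varepsilon<\beta$ and $s=\lceil\theta k/\log\Delta\rceil$.

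The first item needs a separate construction, because the spiral has at least exponential spread. We place rare points of total mass two in antipodal pairs. An informed clustering lets a challenger capture at most one point of each pair. An uninformed clustering lets the origin capture nearly all of them. Appendix D contains this argument and the proof of Lemma 2.

## 5 Discussion

The lower bounds hold even though an exact core exists and most of the distribution is known to the learner. The difficulty comes from many rare points with a common alternative, together with a budget that has no slack. Two gaps remain in the range of approximation factors.

**Open Question 1.** Without a bound on spread, is $N_D(k,\beta)$ nearly linear in $k$ for fixed $D$ and $2<\beta\le4.911$?

**Open Question 2.** For which factors is the planar sample complexity at least quadratic? Theorem 1 covers every $\beta<4/3$.

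## AI Use Statement

This manuscript, including its proofs, was written by an AI model. The proofs do not rely on computation.

## References

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

M. Charikar, P. Ramakrishnan, and K. Wang. An exposition of five candidates suffice for a majority. arXiv:2606.14666, 2026.

X. Chen, B. Fain, L. Lyu, and K. Munagala. Proportionally fair clustering. *ICML*, 2019.

M. Csikós, A. Kupavskii, and N. H. Mustafa. Optimal bounds on the VC-dimension. arXiv:1807.07924, 2018.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

N. Haghtalab, A. D. Procaccia, H. Shao, S. L. Wang, and K. Yang. Pluralistic leaderboards. arXiv:2606.02547, 2026.

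Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. *STOC*, 2020.

G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446, 2026.

D. Mandal, N. Shah, and Z. Yu. Proportionally fair clustering of distributions. Manuscript, 2026.

E. Micha and N. Shah. Proportionally fair clustering revisited. *ICALP*, 2020.

H. Song, T. Nguyen, and Y.-S. Lin. A few good choices. *SODA*, 2026.

B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.

# Appendix

## A Uniform Estimates for Deviation Regions

*Proof of Lemma 1.* Fix $a=|A|$ and $b=|Y|\ge1$. There are at most $4k^2$ such pairs. The trace of $R(C\cup A,Y)$ on $2n$ points is determined by the signs of $|x-y|^2-|x-c|^2$, where $x$ is one of the points, $y\in Y$ and $c\in C\cup A$. These are at most $8nk^2$ quadratic polynomials in the $D(a+b)$ coordinates of $A$ and $Y$. By (F3),
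$$\log S\le D(a+b)\log(128e\,nk^2/D).$$
Apply (F2) with $\zeta=1/(4k^4)$. Then $E=O\big((a+b)\frac Dn\log\frac{nk}D\big)$. This bound decreases in $n$, and $1/(\gamma\lambda)\le k^4$. For a large enough $K_0$ we therefore have $E\le(a+b)\gamma\lambda/(4k)$.

Let $P$ be the larger of the true and empirical probabilities of a region, and let $P'$ be the smaller. Then
$$P\le P'+2\sqrt{EP}\le P'+\frac{\gamma}{1+\gamma}P+\frac{1+\gamma}{\gamma}E,$$
so $P\le(1+\gamma)P'+4E/\gamma$. Multiply by $k$ and take a union bound over $(a,b)$. $\square$

## B The Lower Bound for Near-Exact Cores

Write
$$\psi(x,c)=|x-c|^2-|x|^2=|c|^2-2\langle x,c\rangle.$$
A center $c$ *covers* $x$ if $\psi(x,c)\le0$, and *strictly covers* it if $\psi(x,c)<0$. The origin captures exactly the points that no center covers.

### B.1 Exhausting the Budget

**Lemma 3.** *Let $\sigma$ be supported in $\overline B(p,\tau)$, with $\|\sigma\|>\beta\ge\operatorname{dev}(\sigma,C)$. Then $C$ is nonempty, and every center nearest to a support point lies in $\overline B(p,4\tau)$.*

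*Proof.* Some center lies in $\overline B(p,2\tau)$, since otherwise $p$ captures the whole support. This center is within $3\tau$ of every support point. Centers outside $\overline B(p,4\tau)$ are farther away. $\square$

**Lemma 4.** *Let $\sigma$ divide mass $w$ equally among the $m\ge3$ vertices of a regular simplex with edge length $\sqrt2$ and centroid $0$.*

1. *Every single center $c$ has $\operatorname{dev}(\sigma,\{c\})\ge w(m-1)/m$.*
2. *Split the vertices into two groups whose sizes differ by at most one. The set $C$ of their two centroids has $\operatorname{dev}(\sigma,C)\le w/2$. For even $m$, this remains true if the centroids are moved by at most $1/m$ orthogonally to the simplex.*

*Proof.* The vertices sum to zero, so some vertex $v$ has $\langle c,v\rangle\ge0$. Every other vertex $u$ has $\langle u,v\rangle<0$. Hence $c-\varepsilon v$ captures all such $u$ for small $\varepsilon>0$.

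For any $j$ vertices with centroid $z$, the mean squared distance from $y$ to these vertices is $1-1/j+|y-z|^2$. Put $h=\lfloor m/2\rfloor$. Each vertex has squared distance at most $1-1/(h+1)$ from its group's center. For even $m$ this survives the move, because $1/m^2\le1/h-1/(h+1)$. Thus no challenger captures $h+1$ vertices. $\square$

**Lemma 5.** *Fix $m\ge3$ and $w<2$. Let $1<\beta<w(m-1)/m$ and $D\ge m-1$, and let $k$ be large in terms of $w$. Let $a\le(2-w)k/12$ be a positive integer, let $W\le3a$, and let $\varrho\ge1$. There is a finitely supported measure $\nu_0$ of mass $k-W$ such that, for every measure $\nu_1$ of mass $W$ on $\overline B(0,\varrho)$:*

1. *if some set $C_1\subseteq\overline B(0,\varrho)$ of $a$ centers has $\operatorname{dev}(\nu_1,C_1)\le1$, then $\nu_0+\nu_1$ has an exact core;*
2. *every $\beta$-core of $\nu_0+\nu_1$ has at most $a$ centers in $\overline B(0,2\varrho)$.*

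*Proof.* Write $k-a=2v+u$ with $u\in\{1,2\}$. At the points $10i\varrho e_1$, $1\le i\le v+u$, place $v$ translates of the measure in Lemma 4 and $u$ atoms. The mass left for the atoms is $k-W-vw\ge(2-w)k/4$. Divide it equally, so that each atom weighs more than two.

For the first claim, use $C_1$, the two centroids in each simplex, and the atoms. Each piece of the population lies, with its centers, within $\varrho$ of its base point. A challenger that captures part of a piece is therefore within $3\varrho$ of that base point. It captures from only one piece, and so captures mass at most one.

For the second claim, Lemmas 3 and 4 force two centers within distance four of each simplex's centroid. Each atom must itself be a center. These $k-a$ centers are distinct and lie outside $\overline B(0,2\varrho)$. $\square$

Note that a center outside $\overline B(0,2\varrho)$ covers no point of $\overline B(0,\varrho)$.

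### B.2 A Gadget That Must Leave One Point Uncovered

Let $Q_\phi$ be counterclockwise rotation by $\phi$ in the first two coordinates.

**Lemma 6.** *Let $D,q,r\ge2$ be integers and let $1<\beta<w<2$. Put $g=\max\{1,D-2\}$ and $\bar w=(w+2)/4<1$. There are a compact set $U\subseteq\mathbb R^D$, a measure $\sigma$ of mass $2w$ on $U$, and $g$ disjoint lists of points, called probes, with the following properties. Each list has at most $2q$ probes, of which $q$ are marked.*

*(a) We have $\langle Q_\phi x,c\rangle<0$ for every probe $x$, every $c\in U$, and every $\phi\in[1/r,1]$.*

*(b) If $\operatorname{dev}(\sigma,C)\le\beta$, then $|C\cap U|\ge2$. If also $|C\cap U|=2$, every list has a probe that $C\cap U$ does not cover.*

*(c) For any choice of one marked probe per list, some pair $C\subseteq U$ strictly covers all the other probes, has $\operatorname{dev}(\sigma,C)\le\bar w$, and satisfies $\overline B(x,d(x,C))\subseteq U$ for all $x\in\operatorname{supp}\sigma$.*

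*Proof.* In the first two coordinates, put $H=50r$, $\tau=1/H$ and $x_0=(1,H)$. The circle about $x_0$ through the origin contains two points
$$p=(1-\tau,-h),\qquad p'=(1+\tau,-h),\qquad 0<h<\tau/2.$$
They are linearly independent, and $\psi(x_0,p)=\psi(x_0,p')=0$. For $c\in\overline B(e_1,8\tau)$ and $\phi\in[1/r,1]$,
$$\langle Q_\phi x_0,c\rangle\le1-H\sin\phi+8\tau|x_0|\le1-25+9<0.\tag{1}$$
For real $b,b'$, let $\xi(b,b')\in\mathbb R^2$ be the vector with $\langle\xi,p\rangle=b+\frac12$ and $\langle\xi,p'\rangle=b'+\frac12$. The parameter $\kappa>0$ below is chosen last and is sufficiently small. Implied constants may depend on all other parameters.

**The case $D=2$.** Let $U=\overline B(e_1,8\tau)$. Let $\sigma$ put mass $w/2$ at each corner of the rectangle
$$p-\tau e_2,\qquad p'-\tau e_2,\qquad p+\kappa qe_2,\qquad p'+\kappa qe_2.$$
The corners lie in $\overline B(e_1,2\tau)$, and the vertical sides are shorter than the horizontal sides. Write centers on the two vertical sides as $c=p+\kappa ze_2$ and $c'=p'+\kappa z'e_2$.

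For $1\le i\le q$, put $z_i=2i-q-1$ and
$$S_i=\{(z,z'):z\le1+z_i,\ z'\le1-z_i\}.$$
To a quadrant $\{z\le b,\ z'\le b'\}$ associate the probe $x=x_0-\kappa(H+h)\xi(b,b')$. The list consists of the $q$ probes of the $S_i$, all marked. For bounded $z$,
$$\psi(x,c)=2\kappa(H+h)(b+\tfrac12-z)+O(\kappa^2),$$
and the same formula holds with $c',b',z'$. Moreover, $\psi(x,\cdot)$ decreases as one moves up either vertical side. Hence the probe is uncovered when $(z,z')$ lies in its quadrant. It is strictly covered when either inequality of the quadrant fails by at least one.

Property (a) follows from (1), since the probes tend to $x_0$ as $\kappa\to0$.

For (b), Lemma 3 lets us ignore centers outside $U$. Two corners together weigh more than $\beta$, so no challenger captures two of them. Consequently any two corners $u,v$ satisfy
$$d(u,C)+d(v,C)\le|u-v|.\tag{2}$$
A center nearest to two corners thus lies on the segment between them. No center is nearest to three, because the three sides of a triangle have no common point. At least two centers are needed.

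If there are exactly two, they split the corners into two pairs. The sum of the four distances is then the total length of the two corresponding segments. By (2), this sum is at most the total length of the vertical sides, so those sides are the two segments. Now $z,z'\le q$, and (2) for the bottom corners gives $z+z'\le0$. Put $\bar z=\max\{z,-q\}$ and choose $i$ with $|\bar z-z_i|\le1$. Since $z\le\bar z$ and $z'\le-\bar z$, we have $(z,z')\in S_i$.

For (c), given the marked probe $i$, take $(z,z')=(z_i,-z_i)$. This violates an inequality of every other quadrant by at least one. Condition (2) holds along the vertical sides and the bottom side. For the top side and the diagonals, its left side is at most $\tau+3\kappa q<2\tau$. No challenger captures two corners, so $\operatorname{dev}(\sigma,C)\le w/2\le\bar w$. The four closed balls have radius at most $2\tau$ and lie in $U$.

**The case $D\ge3$.** Choose a large $K$, as specified below. Let $U$ be the union of the closed balls of radius $\kappa^2K$ about $p$ and $p'$, which are disjoint for small $\kappa$. Let $\sigma$ spread mass $w$ uniformly on each of the concentric balls of radius $\kappa^2K/4$. Write centers in the two parts of $U$ as $c=p+\kappa^2z$ and $c'=p'+\kappa^2z'$, where $z,z'\in\mathbb R^D$ have norm at most $K$.

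Consider the quadrants
$$S_i=\{(t,t'):t\le2i+1,\ t'\le1-2i\}\quad(1\le i\le q),$$
$$S_i'=\{(t,t'):t\ge2i+1,\ t'\ge-1-2i\}\quad(1\le i<q).$$
Modify the two extreme ones: replace the bound on $t'$ in $S_1$, and the bound on $t$ in $S_q$, by $K$.

These $2q-1$ quadrants contain all of $[-K,K]^2$. Indeed, a point with $t\le3$ lies in $S_1$. Otherwise, take the largest $i<q$ with $t\ge2i+1$; the point lies in $S_i'$ or $S_{i+1}$. On the other hand, $(2i,-2i)$ violates an inequality of every quadrant other than $S_i$ by at least one.

Each quadrant has the form $\{\chi t\le b,\ \chi t'\le b'\}$ with $\chi=\pm1$. For each coordinate $l=3,\dots,D$, form one list from the probes
$$x=x_0-\frac\kappa2\xi(b,b')+\frac{\chi}{2\kappa}e_l,$$
and mark those arising from the $S_i$. Expansion gives
$$\psi(x,c)=\kappa(b+\tfrac12-\chi z_l)+O(\kappa^2),\qquad \psi(x,c')=\kappa(b'+\tfrac12-\chi z'_l)+O(\kappa^2).$$
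Again, a probe is uncovered when $(z_l,z'_l)$ lies in its quadrant, and is strictly covered when an inequality fails by at least one.

As $\kappa\to0$, the products $\langle Q_\phi x,c\rangle$ and $\langle Q_\phi x,c'\rangle$ converge uniformly to $\langle Q_\phi x_0,p\rangle$ and $\langle Q_\phi x_0,p'\rangle$. Thus (1) gives (a). Lemma 3 forces a center in each part of $U$, and the quadrants contain $[-K,K]^2$, which gives (b).

For (c), if probe $i_l$ is chosen in list $l$, take $z=(0,0,2i_3,\dots,2i_D)$ and $z'=-z$. Then $|z|\le2q\sqrt D$. Choose $K$ so large that each such center lies in its ball of the support, and every halfspace avoiding the center has mass at most $\bar w$ in that ball. This is possible because the largest such mass tends to $w/2$ as $K\to\infty$. For $x$ in either ball, $\overline B(x,d(x,C))$ lies in the corresponding part of $U$. A challenger therefore captures from only one ball, and only within a halfspace avoiding the center placed there. $\square$

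### B.3 The Spiral

*Proof of the lower bound in Theorem 1.* Let $m-1$ be the least integer greater than $(1+\eta_0)/(1-\eta_0)$. Choose $w<2$ with $w(m-1)/m>1+\eta_0$. Apply Lemma 6 with
$$\beta=1+\eta,\qquad r=\lfloor(2-w)k/25\rfloor,\qquad q=\lfloor\sqrt r\rfloor.$$
For $k$ large in terms of $\eta_0$, we have $q\ge2^9$ and $6/\sqrt r\le\min\{\eta,1-\bar w\}$.

**Geometry.** Fix $p_0\in U$, and fix one pair as in (c) for each choice of marked probes. Let $V$ be the union of $U$ and all balls $\overline B(x,d(x,C))$, where $C$ is one of these pairs and $x$ is a probe that it strictly covers. Then $V$ is compact and omits the origin.

Put $T_j=\Lambda^jQ_{j/r}$ for $0\le j\le r$. For large $\Lambda$, the sets $T_jV$ are pairwise disjoint. By (a) and compactness, some $\theta>0$ satisfies $|c|\ge\theta$ and $\langle Q_\phi x,c\rangle\le-\theta|x|$ for all $x,c,\phi$ as in (a). We claim that, for large $\Lambda$,
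$$|T_ix-T_jc|\ge|T_ix|+\theta\Lambda^j/2\tag{3}$$
whenever $x$ is a probe, $c\in U$ and $i\ne j$. For $i>j$, use $|u-v|\ge|u|-\langle u,v\rangle/|u|$. For $i<j$, use $|T_ix-T_jc|-|T_ix|\ge\theta\Lambda^j-2|x|\Lambda^{j-1}$. We also require $\theta\Lambda/2>|p_0|$.

**The populations.** For $1\le j\le r$, *level $j$* consists of the images under $T_j$ of $\sigma$ and of the lists. There are $M=rg$ lists in all. In each, independently and uniformly, select one marked probe and call it *hidden*. Give each hidden probe mass $(1-\eta)/M$ and every other probe mass $(1+2\eta)/M$. The probes at one level weigh at most $6/\sqrt r$ in total.

Let $\nu_1$ consist of all levels and an atom of mass two at $p_0$. Its mass $W$ does not depend on the hidden probes. With $a=2r+1$, we have $W\le3a$ and $a\le(2-w)k/12$ for large $k$. Choose $\varrho\ge1$ so that $\overline B(0,\varrho)$ contains all probes and all $T_jU$. Lemma 5 gives a population $\nu=\nu_0+\nu_1$.

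**An exact core exists.** Open $p_0$ and, at each level, the image of the pair from (c) for that level's hidden probes. A challenger that captures a non-hidden point of level $j$ lies in $T_jV$. It therefore captures non-hidden points from at most one level.

If it captures no point of any copy of $\sigma$, it captures $\nu_1$-mass at most $(1-\eta)+6/\sqrt r\le1$.

Otherwise it lies in $T_jU$ for some $j\ge1$. A probe $x$ at another level is within $|x|+|p_0|$ of $p_0$, so (3) shows that $x$ is not captured. The captured $\nu_1$-mass is then at most $\bar w+6/\sqrt r\le1$. Lemma 5 now gives an exact core of $\nu$.

**A $\beta$-core identifies many hidden probes.** A $\beta$-core contains $p_0$, and by (b) it has at least two centers in each $T_jU$ with $j\ge1$. By Lemma 5, it has exactly these $a$ centers in $\overline B(0,2\varrho)$. By (3), a probe can be covered only by the two centers at its own level. Covering is invariant under $T_j$, so (b) leaves an uncovered probe in every list.

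Given the learner's output, guess in each list that the first uncovered probe is hidden. Guess arbitrarily if there is none. Let $F$ be the fraction of correct guesses. When the output is a $\beta$-core, the origin captures all guessed probes, and so
$$1+2\eta-3\eta F\le1+\eta.$$
Thus $F\ge1/3$ in this event, and a successful learner has $\mathbb EF\ge2/9$.

**The information bound.** Fix one list and condition on the hidden probes of all other lists. Any two of the remaining $q$ populations differ by exchanging two masses. Their divergence per sample is
$$\frac{3\eta}{kM}\log\frac{1+2\eta}{1-\eta}\le\frac{9\eta^2}{(1-\eta)kM}.$$
Applying (F4) and averaging over the lists gives
$$\frac29\le\mathbb EF\le\frac1{\log q}\left(\frac{9n\eta^2}{(1-\eta)kM}+\log2\right).$$
Since $q\ge2^9$, it follows that $n\ge(1-\eta_0)kM\log q/(81\eta^2)$. Finally, $M\ge rD/3=\Omega(Dk)$ and $\log q=\Omega(\log k)$. $\square$

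## C Learning With Spare Centers

Say that $C$ has *excess at most $E$ at quota $t$* for $\nu$ if $\nu(R(C,Y))\le t|Y|+E$ for every finite $Y$. When $\|\nu\|=k$ and $t\ge1/2$, only sets with $|Y|\le2k$ need to be checked.

**Lemma 7.** *Suppose $C$ has excess at most $E$ at quota $t\ge0$ for a finite measure $\nu$, and let $0<\gamma\le1$. Some set $A$ with $|A|\le6(t+1)E/\gamma^2$ has $\operatorname{dev}(\nu,C\cup A)\le t+2\gamma$.*

*Proof.* Start with $Y=\varnothing$. While some $y$ has $\nu(R(C,y)\setminus R(C,Y))>t+\gamma$, add it to $Y$. At termination, $B=R(C,Y)$ satisfies
$$(t+\gamma)|Y|\le\nu(B)\le t|Y|+E.$$
Hence $|Y|\le E/\gamma$ and $\nu(B)\le(t+1)E/\gamma$. Obtain $A$ by applying (F1) to the restriction of $\nu$ to $B$. A challenger now captures at most $t+\gamma$ outside $B$ and at most $\gamma$ inside it. $\square$

*Proof of Theorem 2.* Choose $\varepsilon\in(0,1)$ with $e^{10\varepsilon}(\beta_0+1)+\varepsilon\le\beta+1$. Put $K=12(\beta+1)$, $T=\lceil\log_2k\rceil$, and
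$$\gamma_i=\varepsilon\max\{2^{-i},1/T\},\qquad E_i=8^{-i}\,\frac{\varepsilon^2s}{8K}.$$
Define quotas by $t_0+1=(1+\varepsilon)^2(\beta_0+1)$ and $t_i+1=(1+\gamma_i)^4(t_{i-1}+1)$. Since $\sum_{i=1}^T\gamma_i\le2\varepsilon$, we have $t_T\le\beta-\varepsilon$.

We construct sets $C_0,\dots,C_T$ such that $C_i$ has excess at most $E_i$ at quota $t_i$ for $\nu$. Each round uses a fresh sample of the size required by Lemma 1. We assume that all $T+2$ applications of that lemma succeed, which has probability at least $1-1/k$.

**Round $0$.** Use $\gamma=\varepsilon$ and $\lambda=E_0/k$. Let $C_0$ minimize $\operatorname{dev}(\hat\nu,\cdot)$ among sets of at most $k-s$ centers. Lemma 1 with fixed set $C^*$ and $A=\varnothing$ gives $\operatorname{dev}(\hat\nu,C_0)\le(1+\varepsilon)\beta_0+\varepsilon$. Apply it again with empty fixed set and $A=C_0$. Since $R(C_0,Y)$ is the union of the regions $R(C_0,y)$,
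$$\nu(R(C_0,Y))\le(1+\varepsilon)\operatorname{dev}(\hat\nu,C_0)|Y|+\lambda(k+|Y|)\le t_0|Y|+E_0.$$

**Round $i\ge1$.** Use $\gamma=\gamma_i$, $\lambda=\gamma^2/(8K)$ and the fixed set $C_{i-1}$. By Lemma 1, this set has empirical excess at most $2E_{i-1}$ at quota $t'=(1+\gamma)t_{i-1}+\gamma\le\beta$. Lemma 7, applied to $\hat\nu$, gives a set $A$ with
$$|A|\le KE_{i-1}/\gamma^2\le2^{-i}s$$
such that $C_i=C_{i-1}\cup A$ has $\operatorname{dev}(\hat\nu,C_i)\le t'+2\gamma$. The other direction of Lemma 1 yields
$$\nu(R(C_i,Y))\le\big((1+\gamma)(t'+2\gamma)+\gamma\big)|Y|+\lambda|A|\le t_i|Y|+E_i.$$

The learner outputs $C_T$, or an arbitrary center if some round has no suitable $A$. The set $C_T$ has at most $k$ centers, and $\operatorname{dev}(\nu,C_T)\le t_T+E_T\le\beta$. Round $0$ uses $O(Dk^2\log k/s)$ samples, and each later round uses $O(Dk\log^4k)$. All selections are subject to semialgebraic conditions on the samples, so they can be made measurably. $\square$

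## D The Threshold at Factor Two

### D.1 Freeing Centers Above Two

*Proof of Lemma 2.* The case of one support point is immediate. Otherwise, scale so that distances between distinct support points lie in $[1,\Delta]$. Project an exact core onto the convex hull of the support, which increases no distance to a support point. Add points of the hull until the core $C$ has exactly $k$ centers.

Assign each support point $x$ a nearest center $c_1(x)$ and a distinct second-nearest center $c_2(x)$. Their distances satisfy $d_1(x)\le d_2(x)\le\Delta$. The *cell* of $c$ consists of the points with $c_1(x)=c$. Call $c$ *light* if its cell weighs at most $1+\varepsilon$. At least $\varepsilon k/2$ centers are light.

Call $x'$ a *rival* of $x$ if all of the following hold:

- $c_1(x')$ is light and differs from $c_1(x)$;
- $d_2(x')\ge d_2(x)$;
- the open balls $B(x,d_2(x))$ and $B(x',d_2(x'))$ intersect.

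**The mass of the rivals.** A rival satisfies $1\le|x-x'|<2d_2(x')$. Its value of $d_2$ therefore lies in one of $O(\log\Delta)$ intervals $[t,2t)$. The rivals in one such class are within $4t$ of $x$, so they lie in $O_D(1)$ balls of radius $t/4$.

Consider the members of the class in one such ball. If one of them has $d_1<t/2$, its nearest center is at distance less than $t$ from all of them. They then belong to a single light cell. Otherwise, the midpoint of the ball captures all of them, so they weigh at most one. Hence the rivals of any point weigh at most $L$, for some $1\le L=O_D(\log\Delta)$.

**Random deletion.** Delete each light center independently with probability $p=\varepsilon^3/(48L)$. Call $x$ *displaced* if $c_1(x)$ is deleted. A displaced point is *bad* if $c_2(x)$ is also deleted, or if its displaced rivals weigh more than $\varepsilon$. By independence and Markov's inequality, each point is bad with probability at most $p^2(1+L/\varepsilon)\le2p^2L/\varepsilon$.

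Add centers for the bad points using (F1) with $\gamma=\varepsilon$, and call the resulting set $C'$. Then
$$\mathbb E[k-|C'|]\ge\frac{p\varepsilon k}2-\frac{12p^2Lk}{\varepsilon^2}=\frac{p\varepsilon k}4.$$
Some outcome therefore saves at least $\theta k/\log\Delta$ centers, with $\theta$ depending only on $D$ and $\varepsilon$.

**The largest deviation.** Fix a challenger $y$. It captures mass at most one among the points that are not displaced, and at most $\varepsilon$ among the bad points. Every other captured point $x$ retains $c_2(x)$, so $y\in B(x,d_2(x))$. Among these points, choose $x$ with the least $d_2(x)$. Each of them lies in the cell of $c_1(x)$ or is a displaced rival of $x$. They weigh at most $(1+\varepsilon)+\varepsilon$, and the total is at most $2+3\varepsilon$. $\square$

### D.2 A Lower Bound With Polynomial Spread

*Proof of the first item of Theorem 3.* Choose an even $m\ge4$ and $w<2$ with $w(m-1)/m>\beta$. Put $q=\lceil3072m^2/(2-\beta)\rceil$ and $D_0=m-1+q$. For $D\ge D_0$, take orthonormal vectors $f_1,\dots,f_q$ orthogonal to $\mathbb R^{m-1}$. Set
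$$r=\lfloor(2-w)k/48\rfloor,\qquad\kappa=r^{-3},\qquad\tau=r^{-4}.$$

Let $\pm p_1,\dots,\pm p_r$ be $2r$ equally spaced sites on a unit circle about the origin in $\mathbb R^{m-1}$. At each site, place a copy of the measure in Lemma 4, scaled by $\tau$ and lying in $\mathbb R^{m-1}$. Define the probes
$$x_{j,i}=\frac{1-\kappa}{2}p_j+mrf_i.$$
The probe $x_{j,i}$ belongs to the site $p_j$, and $-x_{j,i}$ belongs to $-p_j$.

Draw independent uniform indices $\omega_1,\dots,\omega_r\in\{1,\dots,q\}$. Put mass $1/r$ at each of the $2r$ points $\pm x_{j,\omega_j}$. Complete the population using Lemma 5 with $a=4r$ and $\varrho=2mr$. Distances between distinct support points lie between $\tau$ and $O(mk^2)$, so the spread is at most $k^7$ for large $k$.

For a site $p$ and $|z|\le4$,
$$\psi(x_{j,i},p+\tau z)=1-(1-\kappa)\langle p_j,p\rangle-2m\kappa\langle f_i,z\rangle+O(\tau).$$
If $p\ne p_j$, this is positive for large $r$, since $1-\langle p_j,p\rangle\ge2/r^2$. If $p=p_j$, it equals
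$$\kappa\big(1-2m\langle f_i,z\rangle\big)+O(\tau).\tag{4}$$
The identity $\psi(-x,-c)=\psi(x,c)$ gives the corresponding statements for $-x_{j,i}$.

**An exact core exists.** At the site $\pm p_j$, move the two centroids from Lemma 4 by $\pm\tau f_{\omega_j}/m$. By (4), all $2r$ probes in the population are covered.

A challenger that captures a simplex vertex lies within $2\tau$ of that site. It captures no other site's vertices or probe, so it captures mass at most $w/2+1/r\le1$. Any other challenger captures at most one probe of each antipodal pair, because $B(x,|x|)$ and $B(-x,|x|)$ are disjoint. It too captures mass at most one. Lemma 5 gives an exact core.

**A small sample leaves most probes uncovered.** Call an output *regular* if it has exactly two centers within $4\tau$ of each site and no other center in $\overline B(0,2\varrho)$. By Lemmas 3–5, every $\beta$-core is regular.

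By (4), a center $p_j+\tau z$ with $|z|\le4$ covers $x_{j,i}$ only if $\langle f_i,z\rangle\ge1/(4m)$. This holds for at most $256m^2$ indices $i$. A regular output thus covers at most $512m^2$ of the $q$ possible probes at each site.

Let $F$ be the fraction of the population's probes that are covered if the output is regular, and let $F=0$ otherwise. The $j$th antipodal pair appears among $n$ samples with probability at most $2n/(rk)$. Conditional on its absence, $\omega_j$ is uniform and independent of the output. Hence
$$\mathbb EF\le\frac{2n}{rk}+\frac{512m^2}{q}\le\frac{2n}{rk}+\frac{2-\beta}{6}.$$
Against a regular output, the origin captures mass at least $2(1-F)$. A $\beta$-core therefore has $F\ge(2-\beta)/2$, and a successful learner has $\mathbb EF\ge(2-\beta)/3$. It follows that $n\ge(2-\beta)rk/12=\Omega(k^2)$. $\square$
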